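# Shallow ReLU Networks Beyond the Kernel Regime: The Exact Width Threshold and Optimal Risk in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a good shallow ReLU network lies within distance $B$ of the random initialization. Gradient descent is known to attain risk $\widetilde O(B^2/n)$ from $n$ examples when the width $m$ is of order $B^8$ and no neuron has to move far. We determine how much this hypothesis says beyond separability by the neural tangent kernel (NTK). For $m=B^\kappa$ with $\kappa>4$, the smallest NTK margin compatible with it is $B^{-\theta(\kappa)/2}$ up to logarithmic factors, where $\theta$ is an explicit piecewise linear function. We have $\theta(\kappa)=2$ exactly when $\kappa\ge16/3$, and $\theta(\kappa)\to4$ as $\kappa\downarrow4$. The kernel regime therefore ends at width $B^{16/3}$. We also show that training remains tractable past this point. On every data distribution, a gradient method with randomly sampled gates competes with all networks in the ball at the rate $\widetilde O(B^2/n)$, in polynomial time whenever $\kappa\ge4$. For $\kappa<22/5$, no kernel has a margin that accounts for this rate. At smaller widths the running time grows as $\exp(O(B^2/\sqrt m))$, and a statistical query lower bound matches this exponent up to logarithmic factors.

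**Keywords:** Shallow ReLU networks, Minimal width, Neural tangent kernel, Nonconvex optimization, Intrinsic volumes

## 1 Introduction

Wide neural networks are easy to train because they behave like kernel machines (Jacot et al., 2018). Narrow networks can adapt their features to the data, but training them is hard in the worst case (Goel et al., 2021). It is natural to look for intermediate widths at which networks outperform kernels and can still be trained on arbitrary data.

One line of work assumes that the NTK separates the data with margin $\gamma$. Ji and Telgarsky (2020) showed that width $\widetilde O(\gamma^{-8})$ then suffices for gradient descent. A result of this kind cannot reveal an advantage over the kernel, because its hypothesis says that the kernel succeeds.

A second line assumes only *realizability*: some network within Euclidean distance $B$ of the initialization has small loss (Richards and Kuzborskij, 2021; Taheri and Thrampoulidis, 2024). Lei et al. (2026) carried this approach to the ReLU activation. They proved the risk bound $\widetilde O(B^2/n)$ for width of order $B^8$, provided that every neuron of the reference network is close to its initial position. They also looked for realizable data described by features other than the NTK, but their example reduces to linear separability. Two questions remain.

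*At which widths does realizability say more than NTK separability?*

*At those widths, can the optimal risk still be attained efficiently on arbitrary data?*

This paper settles both. Write $m=B^\kappa$.

1. We find the worst-case NTK margin of realizable data, up to logarithmic factors, for every $\kappa>4$. It is of order $1/B$ if and only if $\kappa\ge16/3$, a range that we call the *kernel regime*. Below this threshold it is polynomially smaller, and it approaches $1/B^2$ as $\kappa\downarrow4$. For $\kappa<22/5$, every kernel suffers a polynomial loss.

2. We give a gradient method that trains the width-$m$ network itself and attains risk $O(\min F)+\widetilde O(B^2/n)$, where the population risk $F$ is minimized over the whole ball. It needs no assumption on the labels or on individual neurons. It runs in polynomial time for all $\kappa\ge4$, and hence throughout the window $4\le\kappa<16/3$ outside the kernel regime.

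3. Below width $B^4$, the same method needs an extra factor $\exp(O(B^2/\sqrt m))$ of time. We show that statistical query learners need $\exp(\widetilde\Omega(B^2/\sqrt m))$ queries.

The first two results come from one geometric estimate. Near a Gaussian weight vector, the possible gradients of a ReLU neuron lie in a zonotope whose intrinsic volumes are small on average, whatever the data and the dimension.

Section 2 reviews earlier work, and Section 3 defines the network and the method. The theorems are stated in Section 4 and proved in Section 5. Section 6 lists open problems.

## 2 Related Work

### 2.1 Optimization

Under NTK-type assumptions, width polylogarithmic in $n$ suffices for shallow and deep networks (Ji and Telgarsky, 2020; Chen et al., 2021; Telgarsky, 2022). Munteanu et al. (2022) reached width $O(\gamma^{-2}\log n)$ with a scaling that keeps all activation patterns fixed. Under realizability, the closest results are those of Taheri and Thrampoulidis (2024), who use a Hessian bound for smooth activations, and Lei et al. (2026). Remark 3 compares them with ours.

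Our method combines known ingredients. Optimizing one neuron at a time goes back at least to Bengio et al. (2005), and Bach (2017) related the single-neuron problem to zonotopes. Linearizing the concave part of an objective is the concave–convex procedure (Yuille and Rangarajan, 2003). Random gates appear in Wang et al. (2019) for linearly separable data and in the convex programs of Pilanci and Ergen (2020). Kim and Pilanci (2024) proved approximation guarantees for such programs on Gaussian data. Our guarantee holds for arbitrary data and uses the randomness of the initialization instead.

### 2.2 Generalization

Fast rates for smooth losses are due to Srebro et al. (2010). Lei et al. (2026) combined them with a Rademacher bound based on activation patterns. Lei and Xie (2026) bounded the Rademacher complexity by the distance from initialization without a lazy training assumption.

Networks are known to outperform kernels on particular tasks (Wei et al., 2019; Daniely and Malach, 2020). Bai and Lee (2020) analyzed a quadratic expansion around the initialization. Malach et al. (2021) asked when the success of gradient descent implies a weak advantage for the tangent kernel. We are not aware of earlier work that determines the NTK margin implied by realizability as a function of the width.

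## 3 Shallow ReLU Networks

Let $\rho$ be a distribution on $\mathbb S^{d-1}\times\{\pm1\}$, and let $S=\{(x_i,y_i)\}_{i=1}^n$ be a dataset with $n\ge3$. Write $\sigma(a)=\max\{a,0\}$, and let $\|\cdot\|$ be the Euclidean or Hilbert norm.

We use the symmetric initialization. The width $m$ is even, and $w_1,\dots,w_{m/2}$ are independent $N(0,I_d)$ vectors. For $j\le m/2$ we set $w_{j+m/2}=w_j$ and $a_j=-a_{j+m/2}=1/\sqrt m$. We call neurons $j$ and $j+m/2$ a *pair*. With $W_1=(w_1,\dots,w_m)$ and $W=W_1+(u_1,\dots,u_m)$, the network is

$$\Phi(W;x)=\sum_{j=1}^m a_j\sigma\big(x^\top(w_j+u_j)\big).$$

Then $\Phi(W_1;x)=0$ and $|\Phi(W;x)|\le\|W-W_1\|$. Put $\mathbb B(R)=\{W:\|W-W_1\|\le R\}$ and

$$F_S(W)=\frac1n\sum_{i=1}^n\ell\big(y_i\Phi(W;x_i)\big),\qquad F(W)=\mathbb E_\rho\,\ell\big(y\Phi(W;x)\big).$$

**Assumption 1** *The loss $\ell$ is positive, convex and twice continuously differentiable. It satisfies $|\ell'|\le\ell$ and $\ell''\le H\min\{1,\ell\}$ for some $H\ge1$.*

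The logistic loss satisfies this with $H=1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $H$ and $\ell(0)$, but never on the data. A tilde hides logarithmic factors.

Given $B\ge1$ and $\delta\in(0,1/2)$, define

$$\Lambda=\log\frac{nm}\delta,\qquad\lambda=\frac1{24B^2},\qquad L=\max\Big\{\frac{128}{\lambda\sqrt m},3\Lambda\Big\},\qquad\mathcal R=\{B,B/2,B/4,\dots\}\cap[1/m,\infty).$$

Our method decreases the objective

$$J(W)=\log\widetilde F_S(W)+\lambda\|W-W_1\|^2,\qquad\text{where }\widetilde F_S=F_S+1/n.$$

**Definition 1 (Gradient descent with sampled gates)** *Start from $W_1$. At iteration $t$, draw $j\in[m]$ and $r\in\mathcal R$ uniformly, and draw $\xi\sim N(0,I_d)$. Set*

$$c_i=\frac{y_i\ell'(y_i\Phi(W_t;x_i))}{n\widetilde F_S(W_t)}.$$

*Starting from $u^1=0$, compute $u^2,\dots,u^m$ by*

$$u^{k+1}=\Big(1-\frac1k\Big)u^k-\frac{a_j}{4\lambda k}\sum_{i=1}^nc_ig_i^kx_i,\qquad g_i^k=\begin{cases}\mathbb I[x_i^\top(w_j+u^k)\ge0],&a_jc_i\ge0,\\ \mathbb I[x_i^\top(w_j+r\xi/\sqrt L)\ge0],&a_jc_i<0.\end{cases}\tag{3.1}$$

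*Let $W_{t+1}$ minimize $J$ among $W_t$ and the $m$ networks obtained by moving its $j$-th neuron to one of the points $w_j+u^k$. After $T$ iterations, return the iterate $\widehat W$ with the smallest empirical risk.*

Eq. (3.1) is gradient descent with weight decay on one neuron, except that some ReLU gates are read at a randomly perturbed point. One iteration takes $O(nmd)$ arithmetic operations and loss evaluations.

## 4 Main Results

### 4.1 Optimization Analysis

The first theorem, proved in Section 5.2, holds for every dataset.

**Theorem 2 (Optimization)** *Let Assumption 1 hold, and let $m\ge C(B^2\Lambda^2+\Lambda^6)$ for a sufficiently large constant $C$. Fix any $S$ and take $T=\lceil e^{7L}\rceil$. With probability at least $1-2\delta$,*

$$F_S(\widehat W)\le2\min_{W\in\mathbb B(B)}F_S(W)+\frac1n\qquad\text{and}\qquad\|\widehat W-W_1\|^2\le24B^2\log\big(1+n\ell(0)\big).$$

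*The running time is $d\cdot\mathrm{poly}(nm/\delta)\cdot\exp(O(B^2/\sqrt m))$. It is polynomial whenever $m\gtrsim B^4/\Lambda^2$.*

**Remark 3 (Comparison)** Table 1 lists the conditions for competing with a reference network $W^*$ at distance $B$. For gradient descent we take the step size times the number of steps to be of order $n$. Theorem 2 lowers the ReLU width from $B^8$ to $B^4$ and allows individual neurons to move far. Its width also does not depend on $F_S(W^*)$. With a constant level of label noise, the requirement of Lei et al. (2026) becomes $m\gtrsim n^4$, whereas ours stays polylogarithmic in $n$. In exchange, our method is not plain gradient descent, and the polynomial in its running time has a large degree.

| Work | Activation | Width | Further condition on $W^*$ |
|---|---|---|---|
| Taheri and Thrampoulidis (2024) | smooth | $B^4$ | $nF_S(W^*)\lesssim B^2$ |
| Lei et al. (2026) | ReLU | $(B^2+nF_S(W^*))^4$ | each neuron moves $O(1/B^2)$ |
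| Theorem 2 | ReLU | $B^4$ | none |

*Table 1: Widths sufficient for polynomial-time training, up to logarithmic factors.*

**Remark 4 (Idea)** The ReLU risk is not weakly convex, and at these widths the network need not be close to its linearization. We prove a substitute for weak convexity. For most Gaussian $w$ and *every* displacement $u$, gates sampled near $w$ reproduce the ReLU at $w+u$ with average error $O(\|u\|^2/L)$, with probability $e^{-O(L)}$. Given such gates, the single-neuron problem is convex. If no neuron can be improved in this way, convexity of the loss shows that the whole network competes with the ball.

### 4.2 Generalization Analysis

The next theorem is proved in Section 5.3.

**Theorem 5 (Risk bound)** *Under the assumptions of Theorem 2, let $S$ be drawn independently from $\rho$. With probability at least $1-4\delta$,*

$$F(\widehat W)\le8\min_{W\in\mathbb B(B)}F(W)+O\Big(\frac{B^2\log n\,\big(\log^3n+\log(1/\delta)\big)}n\Big).$$

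The bound contains no linearization error. The sample size may therefore exceed any power of the width.

**Example 1 (Orthogonal inputs)** Give the basis vectors $e_1,\dots,e_N$ arbitrary labels $y_i$. Let $u=B(mN)^{-1/2}\sum_iy_ie_i$, and move the two neurons of every pair by $u$ and $-u$. The resulting network lies in $\mathbb B(B)$. Every pair contributes a nonnegative amount to $y_i\Phi(W;e_i)$, and it contributes at least $B/(m\sqrt N)$ if $w_j^\top e_i\ge0$. By Hoeffding's inequality, all margins are at least $B/(8\sqrt N)$ with probability at least $1-Ne^{-m/16}$.

Thus the ball shatters $N=\lfloor B^2/(64\mu^2)\rfloor$ points with margin $\mu$. With $\mu=\log n$, the lower bound $\Omega(N/n)$ on the classification error for $n\ge N$ (Ehrenfeucht et al., 1989) shows that Theorem 5 is optimal for the logistic loss, up to logarithmic factors.

### 4.3 Connection to NTK Separability

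The NTK feature map sends $x$ to the function $\phi_{\rm ntk}(x):w\mapsto x\,\mathbb I[w^\top x\ge0]$ in $L^2(N(0,I_d);\mathbb R^d)$. The NTK margin is

$$\gamma(\rho)=\sup_{\|h\|\le1}\ \inf_{(x,y)\in\operatorname{supp}\rho}y\langle h,\phi_{\rm ntk}(x)\rangle.$$

Clearly $\gamma(\rho)\le\|\mathbb E_\rho\,y\phi_{\rm ntk}(x)\|$.

**Definition 6 (Realizability)** *A distribution $\rho$ is $(m,B,\mu)$-realizable if, with probability at least $1-1/m$ over $W_1$, some $W^*\in\mathbb B(B)$ satisfies $y\Phi(W^*;x)\ge\mu$ on the support of $\rho$.*

For integers $k\ge2$, define

$$\theta_k(\kappa)=2+\frac{(k-2)\big(4-k(\kappa-4)\big)}{2(k+2)},\qquad\theta(\kappa)=\sup_{k\ge2}\theta_k(\kappa).\tag{4.1}$$

For $k\ge3$, we have $\theta_k(\kappa)>2$ exactly when $\kappa<4+4/k$. In the following theorem, proved in Section 5.4, constants and powers of logarithms depend only on $\kappa$ and $k$.

**Theorem 7 (NTK margin of realizable data)** *Fix $\kappa\ge4$. Let $m$ be sufficiently large and $B=m^{1/\kappa}$.*

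*(a) If $\kappa>4$, then every $(m,B,1)$-realizable distribution, in any dimension, satisfies*

$$\gamma(\rho)^{-2}=\widetilde O\big(B^{\theta(\kappa)}\big).$$

*(b) Let $k\ge3$ and $\kappa<4+4/k$. There are $(m,B,\log m)$-realizable distributions $\rho_v$ in dimension $k+1$, indexed by $v\in\mathbb S^k$, such that*

$$\big\|\mathbb E_{\rho_v}y\phi_{\rm ntk}(x)\big\|^2=\widetilde O\big(B^{-\theta_k(\kappa)}\big).\tag{4.2}$$

*Moreover, for uniformly random $v$, every continuous Hilbert-valued feature map with $\|\phi(x)\|\le1$ satisfies*

$$\mathbb E_v\big\|\mathbb E_{\rho_v}y\phi(x)\big\|^2=\widetilde O\big(B^{-(1-1/k)\theta_k(\kappa)}\big).\tag{4.3}$$

The uniform distribution in Example 1 has $\|\mathbb E\,y\phi_{\rm ntk}(x)\|^2=1/(2N)$, which accounts for the term $\theta_2=2$. Hence the exponent in part (a) is exact for every $\kappa>4$.

| $\kappa$ | $\ge16/3$ | $5$ | $9/2$ | $17/4$ | $\downarrow4$ |
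|---|---|---|---|---|---|
| Worst-case $\gamma^{-2}$ | $B^2$ | $B^{21/10}$ | $B^{7/3}$ | $B^{21/8}$ | $B^{4-o(1)}$ |
| Complexity term in Theorem 5 | $B^2$ | $B^2$ | $B^2$ | $B^2$ | $B^2$ |

*Table 2: The NTK and the trained network at width $m=B^\kappa$, up to logarithmic factors.*

**Remark 8 (Comparison)** At the widths covered by Lei et al. (2026), part (a) shows that realizable data always have NTK margin $\widetilde\Omega(1/B)$. For $4\le\kappa<16/3$ this fails. On $\rho_v$, our method reaches logistic risk $1/2$ in polynomial time from $\widetilde O(B^2)$ examples. By Jensen's inequality, a kernel predictor $\langle h,\phi(\cdot)\rangle$ has risk at least $\log2-\frac12\|h\|\,\|\mathbb E\,y\phi(x)\|$. An NTK predictor with risk $1/2$ therefore needs $\|h\|^2=\widetilde\Omega(B^{\theta_k(\kappa)})$. Taking $k=6$ in Eq. (4.3) gives a polynomial gap for every kernel when $\kappa<22/5$.

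Kernel gradient descent from zero with step size $\eta\le4$ satisfies $\|h\|^2\le2\eta T\log2$ after $T$ steps. Under the schedule $\eta T\asymp n$, these are thus lower bounds on its sample size. They do not exclude kernel predictors of much larger norm.

**Remark 9 (Idea)** The integer $k$ counts the directions in which a useful neuron must be placed very accurately. A target of radius $s$ in $k$ directions has Gaussian measure about $s^k$, and this is all that the NTK sees. A trained network can also recruit neurons from a distance $r\gg s$. For $k\le2$, a Sobolev inequality shows that this gains only logarithmic factors. The first useful case is $k=3$, which gives the threshold $4+4/3$.

### 4.4 A Lower Bound on the Training Cost

A *statistical query* of tolerance $\tau$ is a function $g(x,y)\in[-1,1]$, answered by any number within $\tau$ of $\mathbb E_\rho g$ (Kearns, 1998). This model idealizes methods that read the data through averaged losses and gradients. The learner may output any classifier.

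**Theorem 10 (Query lower bound)** *There is a universal constant $c_0>0$ with the following property. Let $B^2\le m$, $\mu\ge1$ and $\tau\in(0,1/2]$. Put*

$$k=\lceil\log_2(2/\tau^2)\rceil,\qquad N=\Big\lfloor\frac{c_0B^2}{\mu k^3\sqrt m}\Big\rfloor,$$

*and assume $N\ge k$. Suppose that a learner makes $Q$ queries of tolerance $\tau$ and, on every $(m,B,\mu)$-realizable distribution in dimension $kN+1$, achieves error below $(1-\tau)/2$ with probability at least $1/2$. Then $Q+1\ge\tau^2e^{N/8}/8$.*

For $\mu=\log m$ and inverse polynomial $\tau$, the exponent is of order $B^2/(\sqrt m\log^4m)$. This matches the exponent in Theorem 2 up to logarithmic factors. The proof is in Section 5.5.

## 5 Proofs

### 5.1 Two Geometric Lemmas

Fix unit vectors $x_1,\dots,x_n$. For $I\subseteq[n]$, let $X_I$ have rows $x_i^\top$, $i\in I$, and put $\operatorname{vol}(I)=\det(X_IX_I^\top)^{1/2}$. For $b\in[0,\infty)^n$, define $V_0(b)=1$ and

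$$V_k(b)=\sum_{|I|=k}\operatorname{vol}(I)\prod_{i\in I}b_i,\qquad V(b)=\sum_{k\ge0}V_k(b).$$

These are the intrinsic volumes and the Wills functional of the zonotope $\sum_i[0,b_ix_i]$. Mourtada (2023) discusses their role as complexity measures. The matrix in the next lemma is a regularized form of the construction of Lewis (1978).

**Lemma 11** *For every $b$ there is a matrix $M\succeq I_d$ with the following properties. Let $\nu_1\ge\nu_2\ge\cdots$ be its eigenvalues, padded with ones. Put*

$$P_k=(\nu_1\cdots\nu_k)^{1/2},\qquad P=(\det M)^{1/2},\qquad\tau_i=(x_i^\top M^{-1}x_i)^{1/2}\le1.$$

*(a) We have $P\le V(b)$ and $\sum_ib_i\tau_i\le2\log V(b)$.*

*(b) For some $k\ge0$, we have $P_k\le2^{k+1}V_k(b)$ and $P^2\le2^{k+1}(2\log V(b))^kP_k^2$.*

**Proof** We may discard indices with $b_i=0$. For $\tau\in(0,\infty)^n$, let $M(\tau)=I_d+\sum_ib_ix_ix_i^\top/\tau_i$. The function $\log\det M(\tau)+\sum_ib_i\tau_i$ tends to infinity when a coordinate tends to $0$ or $\infty$, so it has a minimizer. There, $\tau_i^2=x_i^\top M(\tau)^{-1}x_i$ for all $i$. Take $M=M(\tau)$. Then

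$$\sum_ib_i\tau_i=\operatorname{tr}(I_d-M^{-1})=\sum_l(1-1/\nu_l)\le2\log P.\tag{5.1}$$

Let $\Sigma_k$ be the $k$-th elementary symmetric polynomial of the numbers $\nu_l-1$, so that $P^2=\sum_k\Sigma_k$. For $|I|=k$, Hadamard's inequality and eigenvalue interlacing give

$$\prod_{i\in I}\tau_i^2\ge\det(X_IM^{-1}X_I^\top)\ge\operatorname{vol}(I)^2/P_k^2.$$

The Cauchy–Binet formula now yields

$$\Sigma_k=\sum_{|I|=k}\operatorname{vol}(I)^2\prod_{i\in I}\frac{b_i}{\tau_i}\le P_kV_k(b).\tag{5.2}$$

Summing over $k$ gives $P^2\le PV(b)$. Together with Eq. (5.1), this proves (a).

For (b), choose $k$ with $\Sigma_k\ge2^{-k-1}P^2$. The first claim follows from Eq. (5.2) and $P_k\le P$. Writing $\nu_l-1=\nu_l(1-1/\nu_l)$ and using Eq. (5.1) gives $\Sigma_k\le P_k^2(2\log V(b))^k$. This proves the second claim. ∎

**Lemma 12** *Let $q$ be a probability vector, $s,t>0$ and $w\sim N(0,I_d)$. For $u\in\mathbb R^d$, set*

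$$\alpha_i=\frac{x_i^\top(w+u)}s,\qquad b_i(u)=\frac{tq_i}s\,e^{-\alpha_i^2/4}.\tag{5.3}$$

*Then, for every $k\ge0$,*

$$\mathbb E\sup_u\Big[e^{-\|u\|^2/(4s^2)}V_k(b(u))\Big]\le\frac{(2t)^k}{k!}.$$

**Proof** Fix $I$ with $|I|=k\ge1$ and $\operatorname{vol}(I)>0$. Put $K=X_IX_I^\top$ and $z=X_Iw$. Then

$$\min_u\big\{\|X_I(w+u)\|^2+\|u\|^2\big\}=z^\top(I_k+K)^{-1}z.$$

The density of $z$ is at most $(2\pi)^{-k/2}/\operatorname{vol}(I)$. Also $\det(I_k+K)\le2^k$ by Hadamard's inequality. Therefore

$$\mathbb E\exp\Big(-\frac{z^\top(I_k+K)^{-1}z}{4s^2}\Big)\le\frac{(4\pi s^2)^{k/2}\,2^{k/2}}{(2\pi)^{k/2}\operatorname{vol}(I)}=\frac{(2s)^k}{\operatorname{vol}(I)}.$$

The volume cancels, so $I$ contributes at most $(2t)^k\prod_{i\in I}q_i$. Finally, $\sum_{|I|=k}\prod_{i\in I}q_i\le1/k!$. ∎

### 5.2 Proofs on Optimization

The average error from using the gates of $v'$ at the point $v$ is

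$$D_q(v,v')=\sum_iq_i\Big(\sigma(x_i^\top v)-\mathbb I[x_i^\top v'\ge0]\,x_i^\top v\Big).$$

The term in parentheses vanishes if the two gates agree. Otherwise it equals $|x_i^\top v|$ and is at most $|x_i^\top(v-v')|$. In this subsection, $s=r/\sqrt L$ and $\xi\sim N(0,I_d)$.

**Lemma 13** *Fix $q$ and $r>0$. With probability at least $1-e^{-L}$ over $w\sim N(0,I_d)$,*

$$\mathbb P_\xi\big(D_q(w+u,w+s\xi)\le16s^2\big)\ge\tfrac12e^{-4L}\qquad\text{for all }\|u\|\le r.\tag{5.4}$$

**Proof** Apply Lemma 12 with $t=L$, sum over $k$, and use Markov's inequality. With probability at least $1-e^{-L}$, we obtain $V(b(u))\le e^{13L/4}$ for all $\|u\|\le r$. Fix such a $u$, and let $M$ be given by Lemma 11 for $b(u)$. We have

$$D_q(w+u,w+u+s\zeta)\le\overline D(\zeta):=s\sum_iq_i|\alpha_i|\,\mathbb I\big[|x_i^\top\zeta|\ge|\alpha_i|\big].$$

Let $\zeta\sim N(0,M^{-1})$. Since $\tau_i\le1$ and $ze^{-z^2/4}\le1$,

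$$|\alpha_i|\,\mathbb P\big(|x_i^\top\zeta|\ge|\alpha_i|\big)\le|\alpha_i|e^{-\alpha_i^2/(2\tau_i^2)}\le\tau_ie^{-\alpha_i^2/4}.$$

Hence $\mathbb E\overline D(\zeta)\le(s^2/L)\sum_ib_i(u)\tau_i\le8s^2$. The symmetric set $A=\{\overline D\le16s^2\}$ thus contains $\zeta$ with probability at least $1/2$.

The density of $\zeta$ is at most $P\le e^{13L/4}$ times that of $\xi$, so $\mathbb P(\xi\in A)\ge\frac12e^{-13L/4}$. By the symmetry of $A$,

$$\mathbb P(\xi-u/s\in A)=e^{-\|u\|^2/(2s^2)}\,\mathbb E\big[\mathbb I[\xi\in A]\cosh(u^\top\xi/s)\big]\ge e^{-L/2}\,\mathbb P(\xi\in A).$$

This implies Eq. (5.4). ∎

During training, $q$ depends on the initialization, so we need a statement that is uniform in $q$. Put $p=e^{-5L}$. Call neuron $j$ *exceptional for $(q,r)$* if some $\|u\|\le r$ satisfies

$$\mathbb P_\xi\big(D_q(w_j+u,w_j+s\xi)\le32s^2\big)<p.$$

Under the width condition of Theorem 2, we have $|\mathcal R|\le\min\{m,3\Lambda\}$.

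**Lemma 14** *With probability at least $1-\delta$ over $W_1$, for all $r\in\mathcal R$ and all probability vectors $q$, at most $56L\Lambda/r+12$ neurons are exceptional for $(q,r)$.*

**Proof** We use Maurey's sampling argument. Put $N=\lceil7L^2/r\rceil$ and $k=\lceil2(N+1)\Lambda/L\rceil$. There are at most $n^N$ empirical distributions $\hat q$ of $N$ indices. For each of them, the probability that Eq. (5.4) fails for at least $k$ pairs is at most

$$(me^{-L})^k\le e^{-kL/2}\le e^{-(N+1)\Lambda}.$$

By a union bound, with probability at least $1-\delta$ it fails for fewer than $k$ pairs, for every $r$ and every $\hat q$. Assume this event.

Now fix any $q$, and form $\hat q$ from $N$ independent draws from $q$. Let $j$ be exceptional, with witness $u$. Except with probability $ne^{-8L}\le p$, we have $\max_i|x_i^\top\xi|\le4\sqrt L$, and then each gate error lies in $[0,5r]$. If in addition $D_q(w_j+u,w_j+s\xi)>32s^2$, Chernoff's bound gives

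$$\mathbb P_{\hat q}\big(D_{\hat q}(w_j+u,w_j+s\xi)\le16s^2\big)\le\exp\Big(-\frac{32Ns^2}{40r}\Big)\le p.$$

It follows that $\mathbb E_{\hat q}\mathbb P_\xi(D_{\hat q}\le16s^2)\le3p$. Since $6p<\frac12e^{-4L}$, Markov's inequality shows that Eq. (5.4) fails for $(\hat q,w_j)$ with probability at least $1/2$.

Some $\hat q$ therefore makes it fail for at least half of the exceptional pairs. So there are fewer than $2k$ exceptional pairs, and fewer than $4k\le56L\Lambda/r+12$ exceptional neurons. ∎

**Proof of Theorem 2** The objective never increases, $J(W_1)=\log(\ell(0)+1/n)$, and $\log\widetilde F_S\ge-\log n$. This proves the distance bound. The running time follows from the definitions of $L$ and $T$.

Condition on the event of Lemma 14. Let $W^*=W_1+(u_j^*)_j$ minimize $F_S$ over $\mathbb B(B)$. Consider an iterate $W_t=W_1+(u_j)_j$ with $\widetilde F_S(W_t)>2\widetilde F_S(W^*)$. Define

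$$G_j(u)=a_j\sum_ic_i\sigma\big(x_i^\top(w_j+u)\big).$$

Since $\sum_i|c_i|\le1$, each $G_j$ is $m^{-1/2}$-Lipschitz. Convexity of $\ell$ gives

$$\sum_j\big(G_j(u_j^*)-G_j(u_j)\big)\le\frac{\widetilde F_S(W^*)}{\widetilde F_S(W_t)}-1<-\frac12.\tag{5.5}$$

In particular $c\ne0$. Put $q_i=|c_i|/\sum_l|c_l|$.

*Step 1: moving one neuron.* Replace $u_j$ by $u$, and call the result $W'$. Every output changes by at most $h=\|u-u_j\|/\sqrt m$. We claim that

$$\log\widetilde F_S(W')-\log\widetilde F_S(W_t)\le G_j(u)-G_j(u_j)+2Hh^2.$$

Note that $\ell(a+z)\le e^{|z|}\ell(a)$. For $h\le1$, the claim follows from Taylor's theorem, $\ell''\le H\ell$ and $\log(1+z)\le z$. For $h>1$, the left side is at most $h$ and $G_j(u)-G_j(u_j)\ge-h$, so it holds again.

The width condition ensures $\lambda m\ge4H$, and hence $2Hh^2\le\lambda(\|u\|^2+\|u_j\|^2)$. Thus

$$J(W')-J(W_t)\le G_j(u)-G_j(u_j)+2\lambda\|u\|^2.\tag{5.6}$$

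*Step 2: the inner iteration.* Obtain $\widehat G_j$ from $G_j$ by fixing the gates of the terms with $a_jc_i<0$ at their values at $w_j+s\xi$. This function is convex and $m^{-1/2}$-Lipschitz, and

$$0\le\widehat G_j(u)-G_j(u)\le D_q(w_j+u,w_j+s\xi)/\sqrt m.\tag{5.7}$$

Eq. (3.1) is the subgradient method with steps $\eta_k=1/(4\lambda k)$ for the $4\lambda$-strongly convex function $Q(u)=\widehat G_j(u)+2\lambda\|u\|^2$. By induction $\|u^k\|\le1/(4\lambda\sqrt m)$, so the subgradients have norm at most $2/\sqrt m$. The standard bound $\sum_k(Q(u^k)-\min Q)\le\frac12\sum_k\eta_k\|\nabla Q(u^k)\|^2$ (Hazan et al., 2007) gives

$$\min_{k\le m}Q(u^k)\le\min Q+\varepsilon,\qquad\varepsilon=\frac{1+\log m}{2\lambda m^2}.\tag{5.8}$$

*Step 3: some neuron makes progress.* If $\|u_j^*\|\ge1/m$, choose $r_j\in\mathcal R$ with $\|u_j^*\|\le r_j\le2\|u_j^*\|$. Let $\mathcal E$ contain the neurons that have $\|u_j^*\|<1/m$ or are exceptional for $(q,r_j)$. Define

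$$\Delta_j=G_j(u_j^*)-G_j(u_j)+3\lambda\|u_j^*\|^2+\varepsilon+\mathbb I[j\in\mathcal E]\,\|u_j^*\|/\sqrt m.$$

Suppose that neuron $j$ is drawn. If $j\in\mathcal E$, the candidate $u^1=0$ and Eq. (5.6) give $J(W_{t+1})-J(W_t)\le\Delta_j$. If $j\notin\mathcal E$, then with probability at least $p/|\mathcal R|$ the method draws $r=r_j$ and

$$D_q(w_j+u_j^*,w_j+s\xi)\le32r_j^2/L\le\lambda\sqrt m\,\|u_j^*\|^2.$$

In that case Eqs. (5.6)–(5.8) again give $J(W_{t+1})-J(W_t)\le\Delta_j$.

By Lemma 14,

$$\sum_{j\in\mathcal E}\|u_j^*\|\le1+\sum_{r\in\mathcal R}(56L\Lambda+12r)\lesssim L\Lambda^2+B.$$

Combining this with Eq. (5.5) and $3\lambda B^2=1/8$, we obtain

$$\sum_j\Delta_j\le-\frac38+O\Big(\frac{B^2\Lambda^2}m+\frac{\Lambda^3+B}{\sqrt m}\Big)\le-\frac14.$$

Hence $\Delta_j\le-1/(4m)$ for some $j$.

*Step 4: counting iterations.* Whenever $\widetilde F_S(W_t)>2\widetilde F_S(W^*)$, the conditional expected decrease of $J$ is at least $p/(4m^3)$. The total decrease is at most $\log(1+n\ell(0))$. The probability that this inequality holds for all $t\le T$ is therefore at most

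$$\frac{4m^3\log(1+n\ell(0))}{pT}\le4m^3n\ell(0)e^{-6\Lambda}\le\delta.$$

Otherwise $\widetilde F_S(\widehat W)\le2\widetilde F_S(W^*)$, which is the stated bound. ∎

### 5.3 Proofs on Generalization

We use two published results. Below, the $\epsilon_i$ are independent uniform signs.

**Lemma 15 (Meir and Zhang, 2003)** *If the functions $\psi_i$ are 1-Lipschitz, then for any functions $f_i$ and $g$,*

$$\mathbb E\sup_u\Big[g(u)+\sum_i\epsilon_i\psi_i(f_i(u))\Big]\le\mathbb E\sup_u\Big[g(u)+\sum_i\epsilon_if_i(u)\Big].$$

**Lemma 16 (Srebro et al., 2010, Theorem 1)** *Suppose that a nonnegative $H$-smooth loss is bounded by $b$ on a class $\mathcal H$. Let $\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H}|\frac1n\sum_i\epsilon_ih(x_i)|$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$F(h)\le2F_S(h)+O\big(H\mathfrak R_n^2\log^3n+b\log(1/\delta)/n\big).$$

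**Proof of Theorem 5** Condition on $W_1$. Choose $R\ge B$ with $R^2\asymp B^2\log n$ such that $\mathbb B(R)$ contains all iterates. For any inputs and any $\alpha>0$, Lemma 15 applied to each neuron gives

$$\mathbb E\sup_{W\in\mathbb B(R)}\frac1n\sum_i\epsilon_i\Phi(W;x_i)\le\alpha R^2+m\,\mathbb E\sup_u\Big[\frac1{n\sqrt m}\sum_i\epsilon_ix_i^\top u-\alpha\|u\|^2\Big]=\alpha R^2+\frac1{4\alpha n}.$$

The minimum over $\alpha$ is $R/\sqrt n$. The class contains the zero function, so $\mathfrak R_n\le2R/\sqrt n$. The loss is $O(R^2)$ on $\mathbb B(R)$, so Lemma 16 yields

$$F(\widehat W)\le2F_S(\widehat W)+O\big(R^2(\log^3n+\log(1/\delta))/n\big).$$

Let $W^*$ minimize $F$ over $\mathbb B(B)$. It does not depend on $S$. Bernstein's inequality gives $F_S(W^*)\le2F(W^*)+O(R^2\log(1/\delta)/n)$ with probability at least $1-\delta$. Combining these bounds with Theorem 2 proves the result. ∎

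### 5.4 Proofs on NTK Separability

We need a Gaussian Sobolev inequality. Its important feature is that the two largest eigenvalues enter only through a logarithm.

**Lemma 17** *Let $M\succeq I_d$, with $\nu_l$, $P$ and $P_2$ defined as in Lemma 11. Let $\|a\|\le1$, $\zeta\sim N(a,M^{-1})$ and $\xi\sim N(0,I_d)$. Every Lipschitz function $h$ satisfies*

$$|\mathbb Eh(\zeta)-\mathbb Eh(\xi)|^2\le2e\,(1+2\log P)\,\frac P{P_2}\,\mathbb E\|\nabla h(\xi)\|^2.$$

**Proof** Let $f$ be the density of $\zeta$ with respect to the law of $\xi$. Write $f_N$ and $h_N$ for the Hermite components of degree $N$. We have $\sum_NN\|h_N\|^2=\mathbb E\|\nabla h(\xi)\|^2$. By the Cauchy–Schwarz inequality, it suffices to bound

$$\sum_{N\ge1}\frac{\|f_N\|^2}N\le2\int_0^1\sum_{N\ge0}z^N\|f_N\|^2\,dz.$$

Work in an eigenbasis of $M$, and put $\epsilon_l=1-1/\nu_l$. The probabilists' Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_N(\zeta_l)=\epsilon_l^{N/2}\mathrm{He}_N(a_l/\sqrt{\epsilon_l})$, understood as a limit if $\epsilon_l=0$. Mehler's formula in each coordinate gives

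$$\sum_Nz^N\|f_N\|^2=\prod_l\frac{\exp\big(za_l^2/(1+z\epsilon_l)\big)}{(1-z^2\epsilon_l^2)^{1/2}}\le\frac e{1-z\epsilon_1}\prod_{l\ge3}\nu_l^{1/2}.$$

The last product equals $P/P_2$. Finally, $\int_0^1(1-z\epsilon_1)^{-1}dz\le1+\log\nu_1\le1+2\log P$. ∎

**Proof of Theorem 7(a)** We write $\lessapprox$ and $\gtrapprox$ for inequalities up to constants and powers of $\log m$ that depend only on $\kappa$.

The margin is at least the distance from the origin to the convex hull of the vectors $y\phi_{\rm ntk}(x)$, $(x,y)\in\operatorname{supp}\rho$. So fix finitely many support points $(x_i,y_i)$ and a probability vector $q$, and define

$$G(w)=\sum_iq_iy_i\sigma(x_i^\top w),\qquad\gamma^2=\Big\|\sum_iq_iy_i\phi_{\rm ntk}(x_i)\Big\|^2=\mathbb E\|\nabla G(w)\|^2.$$

Here $w\sim N(0,I_d)$, and $G$ is 1-Lipschitz. We must show that $\gamma^{-2}\lessapprox B^{\theta(\kappa)}$.

*Step 1: $G$ oscillates at some scale.* Put $\beta=\sqrt m/(2B^2)$, which grows as a positive power of $m$. Define

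$$g(w)=\max_u\big\{|G(w+u)-G(w)|-\beta\|u\|^2\big\}\ge0.$$

If $W^*\in\mathbb B(B)$ has margin $1$, then

$$\sqrt m\le\sum_j|G(w_j+u_j^*)-G(w_j)|\le\sum_jg(w_j)+\frac{\sqrt m}2.$$

This happens with probability at least $1/2$, so $\mathbb Eg(w)\ge1/(4\sqrt m)$.

Let $E_r$ be the event that some $\|u\|\le r$ satisfies

$$|G(w+u)-\mathbb E_\xi G(w+r\xi)|>\beta r^2/8.\tag{5.9}$$

Suppose $g(w)>\beta/m^2$. Let $u$ attain $g(w)$, and put $\Delta=|G(w+u)-G(w)|$. Then $\beta\|u\|^2\le\Delta\le\|u\|$, so $\Delta\le1/\beta$. Choose a power of two $r$ with $\beta r^2/4<\Delta\le\beta r^2$. Then $r\in[1/m,2/\beta]$, $\|u\|\le r$ and $g(w)\le\beta r^2$. Moreover, either $u$ or $0$ satisfies Eq. (5.9).

Consequently $\mathbb Eg(w)\le\beta/m^2+\sum_r\beta r^2\mathbb P(E_r)$, where the sum has $O(\log m)$ terms. We can therefore fix $r\in[1/m,2/\beta]$ with

$$\beta r^2\,\mathbb P(E_r)\gtrapprox m^{-1/2}.\tag{5.10}$$

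Since $\beta r^2\le1$, removing an event of probability $O(1/m)$ from $E_r$ preserves this bound.

*Step 2: oscillation forces a large gradient.* Use the weights (5.3) with $s=r$ and $t=64\log m/\beta$. Put $\overline V_k=\sup_{\|u\|\le r}V_k(b(u))$. Lemma 12 and the inequality $V_k(b)\le(\sum_ib_i)^k$ give

$$\mathbb E\overline V_k\le2(2t)^k/k!,\qquad\overline V_k\le(t/r)^k.\tag{5.11}$$

The number $t$ is bounded by a negative power of $m$. By Markov's inequality, there is $k_0=k_0(\kappa)$ such that, except with probability $O(1/m)$,

$$\sum_k\overline V_k\le m^2\qquad\text{and}\qquad2^{k+1}\overline V_k<1\ \text{ for all }k>k_0.\tag{5.12}$$

Remove the complement of this event from $E_r$.

Take $w\in E_r$ and $u$ as in Eq. (5.9). Let $M$ be given by Lemma 11 for $b(u)$, and let $\zeta\sim N(0,M^{-1})$. For a standard normal $Z$ and $0<\tau\le1$,

$$0\le\mathbb E\sigma(\alpha+\tau Z)-\sigma(\alpha)=\mathbb E\sigma(\tau Z-|\alpha|)\le\tau e^{-\alpha^2/4}.$$

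Hence, by Lemma 11(a),

$$|\mathbb EG(w+u+r\zeta)-G(w+u)|\le\frac{r^2}t\sum_ib_i(u)\tau_i\le\frac{4r^2\log m}t=\frac{\beta r^2}{16}.$$

Combine this with Eq. (5.9), and apply Lemma 17 to $h(\xi)=G(w+r\xi)$ with $a=u/r$. We obtain

$$\Gamma(w):=\mathbb E_\xi\|\nabla G(w+r\xi)\|^2\gtrapprox\beta^2r^2\,P_2/P.\tag{5.13}$$

The gradient of $G$ is invariant under positive scaling, so $\mathbb E\Gamma(w)=\gamma^2$.

*Step 3: bounding $P/P_2$.* Take $k$ from Lemma 11(b). Since $P_k\ge1$, Eq. (5.12) implies $k\le k_0$, and then $P\lessapprox P_k$. If $k\le2$, Eq. (5.13) gives $\Gamma(w)\gtrapprox\beta^2r^2$.

If $k\ge3$, then $P_2\ge P_k^{2/k}$. Let $A\ge1$ be the power of two with $A\le(2^{k+1}\overline V_k)^{1/k}<2A$. Then $P/P_2\lessapprox A^{k-2}$. Using also Eq. (5.11), we find

$$\Gamma(w)\gtrapprox\beta^2r^2A^{2-k},\qquad2^{k+1}\overline V_k\ge A^k,\qquad A\le4t/r.\tag{5.14}$$

These cases cover $E_r$ by $O(\log m)$ events: one for $k\le2$, and one for each pair $(k,A)$ in Eq. (5.14). By Eq. (5.10), one of them has a probability $p$ with $\beta r^2p\gtrapprox m^{-1/2}$. If it is the first, then $\gamma^2\gtrapprox p\beta^2r^2\gtrapprox B^{-2}$, as required. Otherwise the same calculation gives

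$$\gamma^{-2}\lessapprox B^2A^{k-2}.$$

By Eqs. (5.11) and (5.14), we have $p\lessapprox(\beta A)^{-k}$ and $r\lessapprox(\beta A)^{-1}$. Therefore $m^{-1/2}\lessapprox\beta(\beta A)^{-k-2}$, that is,

$$A^{k+2}\lessapprox\sqrt m\,\beta^{-k-1}\asymp B^{(4-k(\kappa-4))/2}.$$

Substituting this bound yields $\gamma^{-2}\lessapprox B^{\theta_k(\kappa)}$. ∎

The construction for part (b) uses thin layers with vanishing moments, as in Diakonikolas et al. (2017). Averaging over rotations to treat all kernels at once follows Daniely et al. (2014).

**Proof of Theorem 7(b)** Write $\theta_k=\theta_k(\kappa)$ and $\mu=\log m$. Put $s=C_1\mu B^{-\theta_k/k}$, where $C_1$ is a large constant. To sample from $\rho_v$, draw $z$ uniformly from the unit sphere of $v^\perp$. Independently, draw $l\in\{1,\dots,k+1\}$ with probability $Z^{-1}\binom k{l-1}\sqrt{1+l^2s^2}$, where $Z\ge1$ is the normalizing constant. Set

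$$x=\frac{z+lsv}{\sqrt{1+l^2s^2}},\qquad y=(-1)^l.$$

*Step 1: realizability.* The functions $\zeta\mapsto\sigma(1+\omega^\top\zeta)$, $\omega\in v^\perp$, span a dense subspace of the continuous functions on the unit ball of $v^\perp$. Indeed, those with $\|\omega\|\le1$ span the affine functions. The identity $\sigma(a)=\sigma(-a)+a$ then supplies every ReLU with nonzero bias, and universal approximation applies (Leshno et al., 1993).

Take a continuous function that vanishes at $0$ and equals $3(-1)^l$ on each sphere $\|\zeta\|=1/l$. Approximate it within $1$, and subtract the value of the approximant at $0$. This gives a finite sum, which up to rotation depends only on $k$, such that

$$f(\zeta)=\sum_p\beta_p\big(\sigma(1+\omega_p^\top\zeta)-1\big),\qquad(-1)^lf(z/l)\ge1\ \text{ for all }z,l.$$

Put $K=4\mu\sqrt m/s$ and $r=C_2(K/m)^{1/k}$. From Eq. (4.1) one computes

$$Kr^2=C_2^2(4/C_1)^{1+2/k}B^2,\qquad Ks^2=4C_1\mu^2B^{2-\frac{4-k(\kappa-4)}{k+2}}=o(B^2).\tag{5.15}$$

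Also $K/\sqrt m\to\infty$, and so $r\to0$.

Call pair $j$ *available* if $\alpha_j:=v^\top w_j\in[1,2]$ and $\|w_j-\alpha_jv\|\le r$. This has probability $\gtrsim r^k$. By Chernoff's bound, there are $\gtrsim C_2^kK$ available pairs with probability at least $1-1/m$. For large $C_2$, we can then assign disjoint sets of available pairs to the indices $p$, such that the $\alpha_j$ in set $p$ sum to a number in $[K|\beta_p|,K|\beta_p|+2]$.

In each pair of set $p$, move the neuron whose output weight has the sign of $\beta_p$ to $\alpha_j(v+s\omega_p)$. Move its partner to $\alpha_jv$. All other pairs cancel, so

$$\Phi(W^*;x)=\frac{ls}{\sqrt{m(1+l^2s^2)}}\big(Kf(z/l)+O(1)\big).$$

For large $m$ this gives $y\Phi(W^*;x)\ge sK/(4\sqrt m)=\mu$. We moved $O(K)$ neurons by $O(r+s)$ each. By Eq. (5.15), $W^*\in\mathbb B(B)$ once $C_1$ is large enough.

*Step 2: the NTK.* For a function $Q$, let

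$$\Delta_tQ=\sum_{l=1}^{k+1}(-1)^l\binom k{l-1}Q(lt).$$

This is a finite difference of order $k$, so it annihilates polynomials of degree below $k$.

Let $G(w)=\mathbb E_{\rho_v}y\sigma(w^\top x)$. The left side of Eq. (4.2) equals $\mathbb E\|\nabla G(w)\|^2$. Write $w=\alpha v+w_\perp$ and $t=s\alpha/\|w_\perp\|$. Let $h(a)=\mathbb E\sigma(a+z_1)$, where $z_1$ is a coordinate of $z$ in $v^\perp$. Then

$$G(w)=\|w_\perp\|\,\psi(t),\qquad\psi(t)=Z^{-1}\Delta_th.$$

The function $h$ is analytic on $(-1,1)$. Hence $\psi(t)=O(|t|^k)$ and $\psi'(t)=O(|t|^{k-1})$ near zero. The gradient of $G$ has component $s\psi'(t)$ along $v$ and component $\psi(t)-t\psi'(t)$ along $w_\perp$, and its norm never exceeds $1$. Thus

$$\|\nabla G(w)\|^2\lesssim\min\{1,|t|^{2k-2}\}.$$

Since $w_\perp$ is a $k$-dimensional Gaussian independent of $\alpha$, we have $\mathbb P(|t|>a)\lesssim(s/a)^k$. As $k\ge3$,

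$$\mathbb E\|\nabla G(w)\|^2\lesssim s^k\int_0^1a^{k-3}\,da\lesssim s^k.$$

This proves Eq. (4.2).

*Step 3: arbitrary kernels.* Consider the operator that sends a function $f$ on $\mathbb S^k$ to $v\mapsto\mathbb E_{\rho_v}yf(x)$. Let $\alpha=(k-1)/2$, and let $C_N^{(\alpha)}$ be the Gegenbauer polynomials. By the Funk–Hecke formula, the operator multiplies spherical harmonics of degree $N$ by $Z^{-1}\Delta_sQ_N$, where

$$Q_N(t)=\sqrt{1+t^2}\;C_N^{(\alpha)}\Big(\frac t{\sqrt{1+t^2}}\Big)\Big/C_N^{(\alpha)}(1).$$

We use three classical facts, valid for each fixed $\alpha>0$ (Szegő, 1975, Sections 4.7 and 7.33):

- $C_N^{(\alpha)}(1)\asymp N^{2\alpha-1}$;
- $C_N^{(\alpha)}=O(N^{\alpha-1})$ uniformly on $[-1/2,1/2]$;
- $(C_N^{(\alpha)})'=2\alpha C_{N-1}^{(\alpha+1)}$.

They imply $|Q_N^{(j)}|\lesssim(1+N)^{j-\alpha}$ on $[0,1/2]$ for $0\le j\le k$. Therefore

$$|\Delta_sQ_N|\lesssim(1+N)^{-\alpha}\min\big\{1,((1+N)s)^k\big\}\le s^\alpha.$$

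So the operator has norm $O(s^\alpha)$ on $L^2(\mathbb S^k)$. Applying it to each coordinate of $\phi$ gives $\mathbb E_v\|\mathbb E_{\rho_v}y\phi(x)\|^2\lesssim s^{k-1}$, which is Eq. (4.3). ∎

### 5.5 Proof of the Lower Bound

We embed a planted parity problem (Feldman et al., 2015) and apply the correlation argument of Blum et al. (1994).

**Proof of Theorem 10** Draw $i_1,\dots,i_k$ independently and uniformly from $[N]$. For a word $\pi\in\{0,1\}^N$, put

$$x=\frac{(e_{i_1},\dots,e_{i_k},1)}{\sqrt{k+1}},\qquad z=\sum_{l=1}^k\pi_{i_l},\qquad y_\pi(x)=(-1)^z.$$

Both $z$ and the constant $1$ are linear functions of $x$, and

$$(-1)^z=\sigma(1)-2\sigma(z)+4\sum_{l=1}^{k-1}(-1)^{l-1}\sigma(z-l).$$

Thus $y_\pi$ is a sum of at most $4k$ terms $\pm\sigma(v^\top x)$ with $\|v\|^2\le4k^2N$.

Assign $\lceil\mu\sqrt m\rceil$ pairs to each term. In each pair, move the neuron of the appropriate sign to $v$ and its partner to $0$. This gives margin at least $\mu$. It uses $R\le8k\mu\sqrt m$ pairs, and $R\le m/2$ for small $c_0$. By the chi-squared tail bound, their initial squared norms sum to at most $5(kN+1)R$ with probability at least $1-e^{-R}\ge1-1/m$. The squared distance moved is then $O(\mu k^3N\sqrt m)$, which is at most $B^2$ for small $c_0$. So each of these distributions is $(m,B,\mu)$-realizable.

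Hoeffding's inequality and greedy selection give a set of at least $e^{N/8}/2$ words in which distinct $\pi,\pi'$ satisfy $|\frac1N\sum_i(-1)^{\pi_i+\pi_i'}|\le1/2$. For such words, $|\mathbb E\,y_\pi y_{\pi'}|\le2^{-k}\le\tau^2/2$. Suppose that a function $h$ with $|h|\le1$ has $|\mathbb E\,hy_\pi|>\tau$ for $K$ of these words. The Cauchy–Schwarz inequality gives $K^2\tau^2\le K+K^2\tau^2/2$, so $K\le2/\tau^2$.

Write each query as $g_0(x)+yg_1(x)$, and let the oracle answer $\mathbb Eg_0$ whenever this is valid. Fix the learner's random choices, and run it with the answers $\mathbb Eg_0$. For all but $2(Q+1)/\tau^2$ words, these answers are valid and the output has error at least $(1-\tau)/2$. Averaging over the words and the random choices gives $1/2\le4(Q+1)e^{-N/8}/\tau^2$. ∎

## 6 Conclusions

Realizability at distance $B$ has three regimes. For $m\ge B^{16/3}$, it implies an NTK margin of order $1/B$, up to logarithmic factors. For $m=B^\kappa$ with $4\le\kappa<16/3$, it allows a polynomially smaller margin, yet a gradient method attains the optimal risk $\widetilde O(B^2/n)$ in polynomial time on every distribution. Below $B^4$, the cost of that method and the statistical query lower bound both grow exponentially in $B^2/\sqrt m$, up to logarithmic factors in the exponent.

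We leave three problems open. Our proof uses sampled gates, and we do not know whether ordinary noisy gradient descent has the same guarantee. The threshold $16/3$ is exact for the NTK, but for the best kernel our results place the threshold only between $22/5$ and $16/3$. Finally, both proofs use the additive structure of one hidden layer, so deep networks will need a different argument.
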